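# An Exponential Lower Bound for Integer Totally Unimodular Formulations of Spanning Trees and Bibranchings

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ be a polytope. A *TU formulation* of $P$ consists of a totally unimodular matrix $M$, an integer vector $h$, and an affine map with integer coefficients that takes $\{y : My\le h\}$ onto $P$. Network flow models with integer data and their duals are special cases.

We prove that every TU formulation of the spanning tree polytope of $K_n$ has $2^{\Omega(n)}$ inequalities. This is optimal up to the constant in the exponent. The same lower bound follows for the bibranching polytope of the complete digraph with a single source node. Hence no fixed totally unimodular program of subexponential size, with integer right-hand side and with costs that are integer linear functions of the weights, solves either minimum weight problem.

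**Keywords** Bibranching · Spanning tree · Total unimodularity · Extended formulation · Regular matroid

## 1 Introduction

We write $E$ for the edge set of the complete graph $K_n$. The words *vertex* and *edge* refer to $K_n$, while digraphs have *nodes* and *arcs*.

Suppose the nodes of a digraph are split into sources and targets. An arc set is a *bibranching* if it connects each source to some target and connects some source to each target. With a single source, the minimal bibranchings are the spanning branchings rooted at it.

Schrijver [17] introduced bibranchings and described their polyhedron. Keijsper and Pendavingh [10] gave a primal-dual algorithm for finding one of minimum weight, and Babenko [2] gave a scaling algorithm. Both algorithms adapt flow techniques, but both have to maintain dual variables on a laminar family of sets. Babenko remarks at the end of his paper that no reduction to network flows seems to exist.

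We study this question for reductions that are fixed before the weights are known. We allow any totally unimodular matrix in place of a network. A *TU formulation* of a polyhedron $P$ is a triple $(M,h,\varphi)$ such that:

- $M$ is totally unimodular and $h$ is an integer vector;
- $\varphi$ is an affine map with integer coefficients;
- $\varphi(\{y : My\le h\})=P$.

Its *size* is the number of rows of $M$. The magnitudes of $h$ and of the coefficients of $\varphi$ are unrestricted, and no symmetry is assumed. Branchings project onto spanning trees, so the basic question is the following.

(TU) How small can a TU formulation of the spanning tree polytope of $K_n$ be?

There are reasons to expect a polynomial answer. General linear formulations of size $O(n^3)$ are due to Wong [21] and Martin [12], and this size is nearly optimal [15]. For planar graphs, Temperley's bijection [11] turns spanning trees into bipartite perfect matchings. This gives a TU formulation of linear size, as in Williams [20].

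The known exponential bounds concern other models. Jerrum and Snir [8] proved one for monotone circuits that compute branchings, and Hertrich and Stargalla [7] extended it to tropical circuits with scalar gates. For undirected trees, Jukna and Seiwert [9] proved the bound $2^{\Omega(\sqrt n)}$ for tropical circuits. Fiorini and Pashkovich [4] treated flow formulations without capacities. These models already need exponential size for bipartite matchings, which have small TU formulations. Grochow [5] proved lower bounds for reductions to bipartite matchings, but he derived them from extension complexity, which is polynomial in our case.

We show that the answer to (TU) is $2^{\Theta(n)}$ (Theorem 1). Thus the integrality of the spanning tree, branching and bibranching polytopes cannot be explained by a small totally unimodular lift with integer data. The result is not a bound on running time, and it does not apply to reductions that inspect the weights.

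The proof decomposes the formulation by Seymour's theorem [19]. As in Aprile and Fiorini [1], we view the decomposition as a central piece with attachments. An exchange argument in the spirit of [8, 9] shows that a small formulation has no balanced separation of low order. This selects the central piece in the manner of a tangle [16]. That piece describes either flows or node potentials. In each case we show that it cannot enforce all the triangle constraints of $K_n$.

Section 2 normalizes the formulation and Sect. 3 decomposes it. Section 4 selects the central piece. Sections 5 and 6 exclude its two possible types. Section 7 gives the main theorem and its consequences, and Sect. 8 lists open questions.

## 2 Preliminaries

A *cherry* is a path of two edges. The *density* of a set of edges, cherries, triangles or tuples is its size divided by the number of all such objects.

A subspace $L$ is *regular* if it is the column space of a totally unimodular matrix. We use the following standard facts [14, 18].

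(R1) The space $L^\perp$ and the coordinate projections of $L$ are regular.

(R2) Each vector of $L$ is a non-negative combination of $\{0,\pm1\}$-vectors of $L$ whose nonzero entries have the same signs as its own. An integer vector is a sum of such vectors.

(R3) For integer $h$, the intersection of $h+L$ with a box with integer or infinite bounds is an integral polyhedron. Bounded linear programs over it with integer objectives have integer dual optima.

Fix a TU formulation of the spanning tree polytope. We work with the slacks $x=h-My$, which range over the non-negative vectors of $h+L$, where $L$ is the column space of $M$. These slacks are the *proper variables*. A *solution* is a non-negative integer vector of $h+L$. A proper variable is *on* if its value is at least 1.

**Lemma 1** *After repeating each row at most $n^2$ times, one can label some proper variables, called items, by edges so that the following hold.*

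*(a) In every solution the items take values $0$ and $1$. The labels of the items that are on are distinct and form a spanning tree. Every spanning tree arises in this way.*

*(b) Let $S$ be an edge or a triangle, and put $r_S:=1$ or $r_S:=2$, respectively. There is an integer vector $z^S\ge0$ that is positive on all items with labels in $S$ and satisfies $z^S\cdot x=r_S$ for all $x\in h+L$.*

*Proof* The minimum of $\varphi_e$ is 0. By duality, $\varphi_e=\ell_e\cdot x$ for an integer vector $\ell_e\ge 0$. So solutions map to integer points of the polytope, that is, to trees. By (R3), each tree is the image of a solution.

If a variable $a$ is on in some solution, then $\ell_e(a)\le1$. Give it the label $e$ when $\ell_e(a)=1$, and repeat its row if it gets several labels. This proves (a). The sum of the items with labels in $S$ has maximum $r_S$, and an integer dual optimum gives (b). □

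Let $N$ be the number of rows after this step. We say that a solution *contains* the edges of its tree, and we call $z^S$ the *certificate* of $S$.

## 3 Decomposition

We add *auxiliary variables*. These are linear forms on $L$, with zero offset and no sign constraint. From now on $L$ and all solutions include these coordinates.

A set of auxiliary variables is of *flow type* if its values range over the circulations of a digraph. It is of *potential type* if its values range over the differences of node potentials along the arcs of a digraph. The next lemma is the tree form of Seymour's theorem (cf. [1, 3]).

**Lemma 2** *One can add $O(N)$ auxiliary variables, keeping $L$ regular, and cover them by $O(N)$ sets, called bags, that form a tree with the following properties.*

(T1) *Each proper variable is assigned to a bag. Up to sign and an additive constant, it equals a variable of that bag.*

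(T2) *Adjacent bags share an* interface. *It is empty, or is one variable, or consists of three variables that sum to zero after a choice of signs. The spans of the variables on the two sides of this tree edge intersect in the span of the interface.*

(T3) *Each bag has rank at most $5$, or is of flow type, or is of potential type. In a flow bag of larger rank, each three-element interface is the set of arcs at a node of degree $3$, and it is shared with only one neighbor.*

*Proof* Delete the zero rows of $M$. Start with one bag containing the distinct linear parts of the proper variables, taken up to sign.

By Seymour's theorem [19], a simple regular matroid of rank above 5 is graphic, or cographic, or a 1-, 2- or 3-sum of two regular matroids of smaller rank. In the last case, add the elements along which the sum is taken and replace the bag by the two parts. Gluing regular matroids along such an interface preserves regularity. Totally unimodular representations are unique, so the new elements can be regarded as linear forms on $L$ (see [14] for both facts).

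We also split a flow bag of rank above 5 along any cut of three arcs that has a cycle on each side. The two parts are obtained by contracting one side or the other.

An old interface always lies in one of the two parts. Indeed, if it has three elements, two of them lie in one part. The third is then spanned by that part, so it belongs to that part or lies in the span of the new interface. In the latter case it belongs to the new interface, since a line of a regular matroid has at most three points. The ranks in a split satisfy $r_1,r_2<r$ and $r_1+r_2\le r+2$, so $O(N)$ bags arise.

The digraph of a final flow bag has no cut with fewer than three arcs. Hence a side of a three-arc cut that contains no cycle is a single node. Finally, if several neighbors share the same triple with a bag, attach them through a new bag consisting of that triple. □

Fix a bag $B$. Each component of the tree minus $B$ defines a *gadget*. It consists of the variables in or assigned to the bags of that component, and it has an interface with $B$. Each proper variable assigned to $B$ also forms a gadget, whose interface is the variable given by (T1). Any remaining variable of $B$ is a gadget by itself.

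A *local solution* of a gadget $g$ is a real vector in the projection of $h+L$ onto $g$ whose proper variables are non-negative. By (T2), integer local solutions combine into a solution exactly when their interface values form an admissible vector of $B$.

Over the local solutions of $g$, each interface variable has a tight lower *bound* and a tight upper *bound*, possibly infinite. The *slack* of a bound is the distance from the variable to it. An item *presses* a bound if the slack is at least 1 in every local solution in which the item is on.

**Lemma 3** *Let $I$ be a set of items of $g$ that are on together in some local solution. Let $P_I$ be the set of interface vectors of such local solutions.*

*(a) $P_I$ is described by integer bounds on single interface variables, together with the relation in (T2). Consequently, a finite minimum of one variable and a finite maximum of another are attained simultaneously, with signs chosen as in (T2).*

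*(b) If $|I|=1$, the tight bounds of $P_I$ and $P_\emptyset$ differ by at most $1$.*

*(c) Suppose three items are on in a local solution in which some bound has slack $\sigma\ge 1$. If every two of them, when on, force this slack to be at least $\sigma$, then one of them does so alone.*

*Proof* Impose lower bounds $\xi\ge0$ on the proper variables of $g$. By Farkas' lemma, the feasible interface vectors $\tau$ are determined by certain vectors of the orthogonal space. These vectors are non-negative on the proper variables and vanish on the auxiliary variables outside the interface.

For a three-element interface, add a multiple of the relation $\tau_1+\tau_2+\tau_3=0$ to make such a vector non-negative on the interface. Then decompose it by (R2). Each part involves the interface only through $0$ or some $\pm\tau_j$. This proves the first claim of (a). The second is the greedy property of a box intersected with the plane $\tau_1+\tau_2+\tau_3=0$.

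Next, maximize $\pm\tau_j$, assuming feasibility. An integer dual optimum splits by (R2) into one part that involves $\tau_j$ and other parts, which can be dropped. Hence
$$\max(\pm\tau_j)=\min_D\,(c_D-\xi(D)), \tag{3.1}$$
where the sets $D$ of proper variables and the integers $c_D$ do not depend on $\xi$. This gives (b).

For (c), suppose that no single item forces slack $\sigma$. Put $\xi=1/2$ on the three items. In (3.1), a set $D$ containing at most two of them is no more restrictive than when a suitable single item is on. A set containing all three is less restrictive by $3/2$ than when all three are on. So some local solution has slack at most $\sigma-1$ and has all three items at least $1/2$.

By (R3), it is a convex combination of integer local solutions obtained by rounding its coordinates. All of them have slack at most $\sigma-1$, and one of them has two of the items on. This is a contradiction. □

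The contribution of the variables of $g$ to $z^S\cdot x$ is called the number of *units* of $S$ that $g$ *holds*. In a solution there are $r_S$ units in total. A gadget holds at least as many units as it has items of $S$ that are on. In particular:

(U) If a solution contains two edges of a triangle $S$, then both units of $S$ lie in the gadgets of the two corresponding items. If these gadgets differ, each holds one unit.

**Lemma 4** *The number of units held by $g$ equals a non-negative integer constant, its* surplus, *plus a positive integer combination of the slacks of at most two bounds, said to be* used *by $S$. On each $P_I$, the used bounds of $g$ attain their minimum slacks simultaneously. The sum of these combinations over all gadgets is constant on the whole linear space of values of $B$.*

*Proof* Since $z^S\cdot x$ is constant on $h+L$, (T2) shows that the contribution of $g$ is an affine function of its interface. Integer interface vectors lift to integer vectors, so the coefficients can be taken to be integers. For a three-element interface, subtract the median coefficient from all three. At most one positive and one negative coefficient remain.

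The function is non-negative on $P_\emptyset$. By Lemma 3(a), its minimum is attained when the corresponding lower and upper bounds are tight. This minimum is the surplus. The remaining claims follow from Lemma 3(a) and the constancy of $z^S\cdot x$. □

Thus an item of $S$ that can be on, and lies in a gadget without surplus, presses a used bound.

## 4 The Central Bag

Let $t$ be a large absolute constant, determined below by Ramsey's theorem. Choose $\varepsilon>0$ sufficiently small in terms of $t$, and put $p:=\lceil128t/\varepsilon^2\rceil$. Throughout Sects. 4–6 we assume that $n$ is large and
$$N\le 2^{cn}, \tag{4.1}$$
where $c>0$ is sufficiently small in terms of these constants. We shall derive a contradiction.

Fix a reference solution. Call a solution *near* if it differs from the reference by at most $2n$ in every coordinate. Every spanning tree arises from a near solution. To see this, decompose the difference of the two solutions by (R2) and keep only the parts that change items. There are at most $2n$ of them.

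A *pattern* prescribes the values of at most $p$ variables, taken from a near solution. A *tuple* is a sequence of $t$ distinct vertices. Its *star* joins the first vertex to all the others. For a pattern $\rho$, let $R_\rho$ be the set of tuples whose stars are contained in solutions obeying $\rho$.

Let $\mathfrak F$ consist of all the sets $R_\rho$, together with the sets of tuples defined in the proof of Lemma 12. These sets depend only on the formulation and its decomposition, and there are $(nN)^{O(p)}$ of them.

**Lemma 5** *There are $k=\lfloor n/t\rfloor$ disjoint tuples such that, for each member of $\mathfrak F$, the fraction of these tuples lying in it is within $\varepsilon$ of its density.*

*Proof* Cut a random permutation of the vertices into tuples. A transposition changes the number of tuples in a given set by at most 2. By the bounded differences inequality [13], the set fails with probability at most $2\exp(-\varepsilon^2k^2/(8n))$. A union bound and (4.1) finish the proof. □

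Let $x^*$ be a near solution containing the stars of these $k$ tuples. From now on, patterns are taken from $x^*$ unless stated otherwise. For each such pattern, $R_\rho$ has density at least $1-\varepsilon$.

Call a set $Z$ of variables a *factor* for $\rho$ if the following holds. For any two solutions obeying $\rho$, the vector that agrees with the first on $Z$ and with the second elsewhere is again a solution. Complements and unions of factors are factors. A factor remains a factor when the pattern is extended.

Let $I(Z)$ be the set of labels of those items in $Z$ that are on in some solution obeying $\rho$. Write $\bar Z$ for the complement of $Z$.

**Lemma 6** *For every factor $Z$, the sets $I(Z)$ and $I(\bar Z)$ are disjoint, and one of them has density at least $1-7\varepsilon$.*

*Proof* A common edge would give a solution that contains this edge twice. So the sets are disjoint.

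Call a cherry *realized* if some solution obeying $\rho$ contains it. The unrealized cherries have density at most $\varepsilon$. Suppose a realized cherry lies in one of the two sets. Then the third edge of its triangle is not in the other set, since otherwise we could combine two solutions into one containing the triangle. Also, an edge outside both sets lies in no realized cherry. Hence all triangles, except for a set of density $3\varepsilon$, lie entirely in $I(Z)$ or entirely in $I(\bar Z)$.

Choose distinct vertices $u,v,w,w'$ at random, and consider the triangles $uvw$ and $vww'$. With probability at least $1-6\varepsilon$, the edges $uv$ and $ww'$ lie in the same one of the two sets. Fixing a suitable edge $uv$ proves the claim. □

Call $Z$ *small* if $I(\bar Z)$ is the dense set. Its *shadow* is then $E-I(\bar Z)$, which has density at most $7\varepsilon$. If a solution obeys $\rho$ and contains an edge outside the shadow, then the item of that edge lies outside $Z$.

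Extending the pattern can only shrink $I(Z)$. So two patterns for which $Z$ is a factor agree on whether $Z$ is small, provided that their union has at most $p$ variables. This will hold whenever we compare patterns. Lemma 6 also gives:

(S) A union of small factors is small, and so is any factor contained in a small factor. A factor containing all items is not small.

For the union, add one factor at a time and note that $14\varepsilon<1-7\varepsilon$.

**Lemma 7** *There is a bag of rank above $5$ all of whose gadgets are small factors for the patterns that fix their interfaces.*

*Proof* Fixing the interface of a tree edge makes each of its two sides a factor. Direct the edge away from the small side, and let $B$ be a sink of the resulting orientation. All gadgets of $B$ are small, since those that do not come from tree edges contain at most one item.

If $B$ had rank at most 5, a pattern of five variables would fix all of $B$. All gadgets would then be small factors for this one pattern, contrary to (S). □

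We call this bag *central*.

Each of the next two sections chooses a set $K$ of $t$ vertices and, for each $u\in K$, a solution $x^u$ containing all edges from $u$ to $K-u$. We write $g_{uv}$ for the gadget of the item of $uv$ that is on in $x^u$. We then order $K$ and color its subsets of size at most four, using an absolute number of colors. By Ramsey's theorem, there is a subset $\{1,\dots,20\}$ on which the color depends only on the size of the subset. The phrase "by homogeneity" refers to this subset.

## 5 Flow Bags

Suppose that the central bag is of flow type, with digraph $H$.

Subdivide the arcs so that each gadget has its own copy of each of its interface variables. By (T3), this can be done so that all arcs of a gadget have a common node, its *hub*.

Delete the arcs whose value is the same in all solutions, and add their contributions in Lemma 4 to the surpluses. Then identify one node from each component. The result is a connected digraph with fixed supplies, on a node set $W$. A gadget with no arcs gets an arbitrary hub.

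Regard each unit of slack as directed. It points to the head of its arc for a lower bound, and to the tail for an upper bound. For $U\subseteq W$, let $\kappa^+(U)$ be the number of units of slack entering $U$, and let $\kappa^-(U):=\kappa^+(W-U)$.

By flow conservation, these numbers do not depend on the solution. Both functions are cut functions, so they are submodular. They are at least 1 on nonempty proper subsets, because some non-constant arc crosses each cut.

A *signed set* is a nonempty proper subset $U$ of $W$ with a sign. Its *value* is $\kappa^+(U)$ or $\kappa^-(U)$, according to the sign. The *inner end* of a unit counted by this value is the end of its arc that lies in $U$.

Let $U$ have value at most 2. Let $\rho_U$ be the pattern fixing the interfaces of the gadgets that contain the units of $U$ in $x^*$. There are at most two such gadgets. Under $\rho_U$, all arcs crossing $U$ are constant. Every other arc lies on the same side of the cut as its hub. Hence the gadgets with hubs in $U$ form a factor.

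Call $U$ *small* if this factor is small. Either $U$ is small, or its complement with the opposite sign is small. For small $U$, let $Z_U$ be the above factor together with the gadgets fixed by $\rho_U$. By (S), it is small.

For each sign, a *point* is a maximal small set of value 1, and a *line* is a maximal small set of value at most 2.

**Lemma 8** *Fix a sign.*

*(a) Distinct points are disjoint. A point that meets a line is contained in it. Two distinct lines are either disjoint or intersect in a point.*

*(b) Let $U$ be a small set of value $2$ that lies in no point. Then its intersection with each point has value at most $1$.*

*Proof* By (S), the union of two small sets is not $W$, and it is small whenever its value is at most 2. A nonempty intersection has value at least 1. The first two claims now follow from submodularity and maximality.

The union of two distinct lines has value at least 3. So their intersection, if nonempty, has value 1. It lies in a point, and this point lies in both lines.

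In (b), an intersection of value at least 2 would give a union of value 1, contrary to the maximality of the point. □

A point inside a line is *foreign* to that line if, in $x^*$, the outer end of its unit lies outside the line. A line has at most two foreign points. By Lemma 8(a):

(F) A node of a line that is in none of its foreign points determines the line.

Indeed, if the node is in no point, it lies in only one line. Otherwise only one line contains both its point and the outer end of that point's unit in $x^*$.

Now let $S$ be a triangle. By Lemma 4, the coefficients of its certificate are orthogonal to all circulations. So they are the differences of an integer node potential. Decompose this potential into level sets, and represent each level by its small side. The values of the levels and the surpluses sum to 2. Hence $S$ is of one of three kinds, and we associate at most two *objects* with it.

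(A) There is one level, of value 2, and it lies in a point. The object is that point.

(B) There is one level, of value 2, and it lies in no point. It then lies in a unique line $\Lambda(S)$. The objects are the foreign points of this line, listed in a fixed order of all points.

(C) There are two pieces, each of which is a level of value 1 or a unit of surplus. The object of a level is the point containing it. The object of a unit of surplus is its gadget.

A point or line *carries* a unit of a level of the same sign if it contains the inner end of that unit. A gadget carries its own surplus. For a gadget $X$, put $Z_X:=X$ and let $\rho_X$ fix its interface. We shall use the following observation.

(C1) If a solution obeys $\rho_X$ and $X$ carries a unit lying in a gadget $g$, then $g\subseteq Z_X$.

For a point or line $X$, the arc of this unit either lies inside $X$ or crosses it. In the first case the hub of $g$ is in $X$. In the second case the unit is counted by the value of $X$, so $g$ is fixed by $\rho_X$.

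**Lemma 9** *The set $K$ and the solutions $x^u$ can be chosen so that the following hold.*

(K1) *An object that carries a unit in some $g_{uv}$ in $x^u$ is not an object of two disjoint triangles of $K$.*

(K2) *Two triangles of $K$ of kind (B) with exactly one common vertex have different lines.*

*Proof* Call an object *heavy* if it belongs to a set of triangles of density at least $\varepsilon$. There are at most $2/\varepsilon$ heavy objects. Let $\rho$ be the union of their patterns, and let $Z$ be the union of their factors. By (S), $Z$ is small.

Choose $K$ at random. With probability $1-O(t^2\varepsilon)$, all its stars belong to $R_\rho$ and all its edges avoid the shadow of $Z$. Choose each $x^u$ to obey $\rho$. By (C1), no heavy object carries a unit in any $g_{uv}$ in $x^u$. Two random disjoint triangles share an object that is not heavy with probability $O(\varepsilon)$. This gives (K1).

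For (K2), note that every triangle with line $\Lambda$ lies in the shadow of $Z_\Lambda$. Indeed, an edge outside the shadow is on outside $Z_\Lambda$ in some solution obeying $\rho_\Lambda$. The gadget of that item holds a unit of the triangle, contrary to (C1). Of two triangles with one common vertex, the second has an edge disjoint from the first. This edge is in the shadow of the first triangle's line with probability $O(\varepsilon)$.

The total probability of failure is $O(t^6\varepsilon)<1$. □

**Lemma 10** *The central bag is not of flow type.*

*Proof* Number the nodes of each gadget; there are at most four. The color of a subset of $K$ records the following data for its pairs and triangles:

- the kinds and signs;
- all equalities among the gadgets $g_{uv}$, the objects and the lines;
- which nodes of these gadgets lie in which objects;
- the gadgets and inner ends of the units of each triangle in its three solutions.

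Pass to the homogeneous subset. Denote the three positions of an increasing triple by $u,v,w$, in an order to be chosen later. An object or line *ignores* a position if it stays the same when only that vertex is changed, keeping the order.

An object *meets* a gadget if it equals the gadget or contains one of its nodes. Points of one sign are disjoint, so an object that meets $g_{uv}$ or $g_{vu}$ ignores $w$. By (K1), an object that carries a unit in one of the three solutions cannot ignore all positions. Otherwise the triples $2,4,6$ and $3,5,7$ would share it. Likewise, by (K2), a line ignores at most one position.

*Step 1.* We show that kind (A) is impossible. For the other kinds we name the positions so that $u$ is first or last, $g_{uv}\ne g_{uw}$, and some object $X$ has the following property:

(N) $X$ carries the unit in $g_{uw}$ in $x^u$, and it ignores $v$ and $w$ but not $u$.

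In kind (A), the object meets the gadgets of all three edges, by (U). So it ignores all positions, which is impossible.

Consider kind (B). By Lemma 8(b), in each solution the two inner ends do not lie in a common point. So they determine the line. If $g_{uv}=g_{uw}$, the line would therefore ignore both $v$ and $w$. Hence these gadgets differ, for each choice of $u$.

The line ignores some position. Otherwise, by (F), all six inner ends lie in foreign points. Each of the two foreign points then carries a unit in each of the three solutions. So it meets gadgets of at least two edges and ignores two positions. The two points thus ignore a common position, and so does the unique line through them.

Let $w$ be the ignored position. Choose $u$ among the other two so that it is first or last. The line does not ignore $v$, so by (F) the inner end in $g_{uw}$ lies in a foreign point $X$. This point ignores $v$ because it meets $g_{uw}$. It ignores $w$ because the line does. This gives (N).

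Consider kind (C). Each object carries a unit in each of the three solutions. As above, it ignores two positions, so it depends on exactly one. The gadgets of every edge hold units, so the two objects depend on different positions. Call the objects $X$ and $Y$ and their positions $u$ and $v$, with $u$ first or last.

The object $Y$ meets neither $g_{uw}$ nor $g_{wu}$. So its unit lies in $g_{uv}$ in $x^u$, and in $g_{wv}$ in $x^w$. It follows that $g_{uv}\ne g_{uw}$ and that (N) holds.

*Step 2.* Reversing the order if necessary, take $u=1$. Take $w=2$ or $w=20$, as its position requires, and let $v$ range over $3,\dots,10$. Put $S:=\{u,v,w\}$. The object $X$ is the same for all these $v$.

The pair $(u,v)$ also occupies the positions $(u,w)$ of another triple. So in $x^u$, the object $X$ carries a unit of that other triangle in $g_{uv}$. By homogeneity the gadgets $g_{uv}$ are distinct for different $v$. Hence $X$ is a point, and we may assume that its sign is $+$.

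We have $g_{uv}\ne g_{wv}$, since $X$ meets $g_{uv}$ and does not ignore $u$. We also have $g_{uv}\ne g_{wu}$, since $g_{uv}$ varies with $v$. By (U), the gadget $g_{uv}$ holds no unit of $S$ in $x^w$. So its unit of $S$ in $x^u$ is not a surplus. It lies on an arc $b$ whose value differs between $x^u$ and $x^w$.

Discard the values of $v$ for which $g_{uv}$ contains the unit entering $X$ in $x^u$ or in $x^w$. There are at most two of them. For any remaining $v$, the unit of the other triangle does not enter $X$, although its inner end is in $X$. So its arc lies inside $X$, and the hub of $g_{uv}$ is in $X$. The arcs of $g_{uv}$ that cross $X$ have equal values in $x^u$ and $x^w$. Therefore $b$ lies inside $X$.

In kind (B), both inner ends in $x^u$ now lie in $X$. This contradicts Lemma 8(b).

In kind (C), the unit on $b$ belongs to a level $U\subseteq Y$. Thus $Y$ is a point that meets $X$ and differs from it, so its sign is $-$. Put $U':=W-U$, so that $\kappa^+(U')=1$.

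The set $X\cap U'$ contains an end of $b$. The set $X\cup U'$ misses the inner end of the unit of $U$ in $x^w$, because $X$ does not meet $g_{wv}$. By submodularity, $\kappa^+(X\cup U')=1$.

In $x^u$, the unit entering $X\cup U'$ is not the one on $b$. So it is the unit entering $X$, and it comes from a node of $U\subseteq Y$. This node does not depend on $v$. Hence $Y$ is the same for all remaining $v$, and by homogeneity it ignores $v$. This is a contradiction. □

## 6 Potential Bags

Suppose that the central bag is of potential type. Make its digraph connected by identifying nodes, and fix the potential of one node at 0. Each solution then has an integer potential $\pi$.

The interface of a gadget involves at most three nodes, its *terminals*. Its bounds have the form $\pi(j)-\pi(i)\le d(i,j)$, one for each ordered pair $(i,j)$ of distinct terminals.

By Lemma 4, the bounds used by a certificate, with their multiplicities, form a circulation on these ordered pairs. Decompose it into directed cycles. The total slack of each cycle is the same in all solutions.

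A *mark* $\alpha$ consists of an item that is on in some solution, together with the potentials $\pi_\alpha$ of the terminals of its gadget in that solution. A bound of this gadget is *critical* for $\alpha$ if the item presses it and its slack under $\pi_\alpha$ is exactly 1.

Number the terminals of each gadget. The set of critical bounds is the *type* of $\alpha$. There are at most 64 types.

Write $\alpha<\beta$ if there are a critical bound $(i,j)$ of $\alpha$ and a critical bound $(i',j')$ of $\beta$ such that every solution satisfies
$$\pi(i')-\pi(j)<\pi_\beta(i')-\pi_\alpha(j). \tag{6.1}$$
The word *comparable* will refer to this relation. Two marks taken from the same solution are never comparable.

Write $\alpha\preceq\beta$ in either of two cases. The first is $\alpha<\beta$. The second is that the marks have the same gadget and type, and $\pi_\alpha\le\pi_\beta$ at the ends of their critical bounds.

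**Lemma 11**

*(a) The relation $<$ is transitive. Each of $\alpha\preceq\beta<\gamma$ and $\alpha<\beta\preceq\gamma$ implies $\alpha<\gamma$.*

*(b) Suppose a directed cycle of bounds has total slack $s$, and $r>s$ of its bounds are critical for marks $\alpha_1,\dots,\alpha_r$, in cyclic order. Then $\alpha_l<\alpha_{l+1}$ for some $l$, with indices modulo $r$.*

*(c) If two marks have the same label and different gadgets, then a cycle of total slack $1$ contains a critical bound of each.*

*(d) Two marks of the same type that share a gadget or a label are related by $\preceq$ in at least one direction.*

*Proof* (a) Let $(i,j)$ and $(i',j')$ be critical for $\beta$. We claim that every solution satisfies
$$\pi(j')-\pi(i)\le\pi_\beta(j')-\pi_\beta(i)+1. \tag{6.2}$$
This is immediate if $i=j'$, $i=i'$ or $j=j'$. Otherwise $j=i'$, since there are at most three terminals. Adding the two pressed bounds then gives $\pi(j')-\pi(i)\le\pi_\beta(j')-\pi_\beta(i)$ whenever the item is on. Lemma 3(b) yields (6.2).

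Now add (6.2) to the inequalities (6.1) for $\alpha<\beta$ and $\beta<\gamma$. By integrality, the result is (6.1) for $\alpha<\gamma$. The two remaining implications follow from transitivity and the form of (6.1).

(b) Let $(i_l,j_l)$ be the critical bounds. Let $D_l$ be the sum of $d$ along the cycle from $j_l$ to $i_{l+1}$. Every solution satisfies $\pi(i_{l+1})-\pi(j_l)\le D_l$. Moreover,
$$\sum_l D_l=s-r-\sum_l\big(\pi_{\alpha_l}(j_l)-\pi_{\alpha_l}(i_l)\big)<\sum_l\big(\pi_{\alpha_{l+1}}(i_{l+1})-\pi_{\alpha_l}(j_l)\big).$$
So (6.1) holds for some $l$.

(c) The certificate of the label has one unit, and each of the two gadgets holds it in some solution. So there is no surplus, and exactly one cycle has positive slack. Each item presses a bound of this cycle, and that slack is exactly 1 when the item is on.

(d) For different gadgets, use (b) and (c). Within one gadget, any two critical bounds share a terminal, and each fixes the difference of the potentials at its ends. So the two marks differ on these terminals by a common shift. □

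**Lemma 12** *There are a class of* admissible *marks, a subclass of* tame *marks, a set $K$ and solutions $x^u$ with the following properties. The mark $\alpha_{uv}$ of the edge $uv$ in $x^u$ is tame for all distinct $u,v\in K$. For any two disjoint edges $e,e'$ of $K$:*

(K3) *no tame mark of $e$ is comparable with an admissible mark of $e'$;*

(K4) *no gadget contains all admissible marks of both $e$ and $e'$.*

*Proof* We use a sampling argument of the kind familiar from $\varepsilon$-nets [6]. Given a list of $p$ marks, called *pins*, call a mark admissible if it is comparable with no pin. Let $\Gamma(\alpha)$ be the set of labels of the admissible marks that are comparable with $\alpha$. An admissible mark $\alpha$ is tame if $\Gamma(\alpha)$ has density at most $\varepsilon$.

Two kinds of sets of tuples were included in $\mathfrak F$ for use here:

- the tuples whose stars occur in some solution with all their marks tame;
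- for a gadget $g$ and fixed values of its interface, the tuples whose first edge has all its admissible marks in $g$ and lies in $I(\bar g)$.

We include these sets for all potential bags, and for all pins and interface values taken from near solutions. A node potential takes $O(nN)$ values over the near solutions. So the number of sets is $(nN)^{O(p)}$, as stated in Sect. 4.

Draw $p+1$ marks independently and uniformly from the marks of $x^*$ on its $k$ stars. Use the first $p$ as pins, and let $\alpha$ be the last. All marks of $x^*$ are admissible.

Fix a label and a type. Each drawn mark defines the set of marks of this label and type that lie above it. By Lemma 11(a, d), these $p+1$ sets are nested. The set of $\alpha$ can contain an admissible mark only if it is strictly larger than all the others. By symmetry, this has probability at most $1/(p+1)$. The same holds for the marks lying below.

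So the expected density of $\Gamma(\alpha)$ is at most $128/(p+1)\le\varepsilon^2/t$. Fix pins for which the conditional expectation is at most this value. Then at most a fraction $\varepsilon/t$ of the marks on the $k$ stars are not tame. By Lemma 5, the tuples of the first kind have density at least $1-2\varepsilon$.

Fix an edge $e$. Among its tame marks of one type, the contributions to $\Gamma$ from above are nested, and so are those from below. Hence the union of $\Gamma(\alpha)$ over all tame marks of $e$ has density at most $128\varepsilon$.

Fix a gadget $g$, with the interface values of $x^*$. None of the $k$ tuples is of the second kind, because an edge of $x^*$ whose item lies in $g$ belongs to $I(g)$. By Lemmas 5 and 7, the edges all of whose admissible marks lie in $g$ have density at most $8\varepsilon$. An edge that has an admissible mark can have all of them in at most one gadget.

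A random $K$ therefore has all the required properties with probability $1-O(t^4\varepsilon)>0$. □

**Lemma 13** *The central bag is not of potential type.*

*Proof* The color of a subset of $K$ records the types of its marks $\alpha_{uv}$, the relations $<$ and $\preceq$ between them, and the equalities among their gadgets. It also records which bounds of these gadgets are used by its triangles. Pass to the homogeneous subset.

Call $\alpha_{uv}$ *forward* if $u<v$, and *backward* otherwise. Marks of the same direction have the same type. By (K3), marks with disjoint labels are incomparable.

*Step 1. Marks of the same direction with disjoint labels lie in different gadgets.*

Suppose that two such marks $\alpha,\beta$ lie in $g$. By (K4), we may assume that the label of $\beta$ has an admissible mark $\gamma$ outside $g$. By Lemma 11(c), a cycle of slack 1 contains critical bounds of $\beta$ and $\gamma$. The marks $\alpha$ and $\beta$ have the same critical bounds. So Lemma 11(b) makes $\alpha$ and $\gamma$ comparable, contrary to (K3).

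*Step 2. We have $g_{uv}\ne g_{uw}$ for all distinct $u,v,w$.*

If two such gadgets coincide, then by homogeneity so do two gadgets with $v$ and $w$ on the same side of $u$. By symmetry, assume that $g_{1v}=g$ for all $v>1$.

Consider a bound used by a triangle $\{1,v,w\}$ that has slack $\sigma\ge1$ in $x^1$. By (U), it belongs to $g$. By homogeneity, it is used by every triangle with first vertex 1.

In $x^1$ the gadget $g$ holds two units of $\{1,v,w\}$. This is the minimum possible when the items of $\alpha_{1v}$ and $\alpha_{1w}$ are both on. By Lemma 4, these two items force slack at least $\sigma$ on our bound. Apply Lemma 3(c) to the items of $\alpha_{12},\alpha_{13},\alpha_{14}$. One of them forces slack $\sigma$ alone, so $\sigma=1$ by Lemma 3(b). The bound is thus critical for this mark, and hence for every $\alpha_{1v}$.

Now take $S=\{1,2,4\}$. We have $g_{42}\ne g$, since otherwise homogeneity would give $g_{32}=g_{54}$, contrary to Step 1. So $g_{42}$ has no surplus for $S$, and the item of $\alpha_{42}$ presses a used bound.

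This bound has slack exactly 1 in $x^4$. If $g_{41}\ne g_{42}$, this follows from (U). Otherwise it follows from the argument just given, applied to $\alpha_{41},\alpha_{42},\alpha_{43}$.

Take a cycle of the certificate of $S$ through this bound, and let $s$ be its total slack. In $x^1$, this slack lies on $s$ bounds of $g$, all of which are critical for $\alpha_{13}$. Lemma 11(b) now makes $\alpha_{13}$ and $\alpha_{42}$ comparable. Their labels are disjoint, which is a contradiction.

It also follows that $g_{uv}\ne g_{vw}$ for distinct $u,v,w$. Otherwise, varying $w$ would contradict Step 2.

*Step 3. Choose one mark $\alpha_{uv}$ or $\alpha_{vu}$ for each edge $uv$ of a triangle. If the three gadgets are distinct, then two of the marks are comparable.*

By Step 2 and (U), each of these gadgets holds exactly one unit in the solution of its mark. So each mark either lies in a gadget with surplus or has a critical used bound. Suppose that $j$ of the marks lie in gadgets with surplus. Then the cycles have total slack at most $2-j$, and they contain $3-j$ critical bounds. Apply Lemma 11(b) to a cycle that has more of these bounds than slack.

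*Step 4.* Let $u<v<w$, and consider the marks $\alpha_{uv},\alpha_{uw},\alpha_{vw}$.

The first two come from one solution, so they are incomparable. The first and the third are also incomparable. Otherwise homogeneity and transitivity would make $\alpha_{12}$ comparable with $\alpha_{34}$ through $\alpha_{23}$.

By Steps 2 and 3, the marks $\alpha_{uw}$ and $\alpha_{vw}$ are therefore comparable or share a gadget. In both cases they are related by $\preceq$. By homogeneity, for fixed $w$ the forward marks $\alpha_{uw}$ form a $\preceq$-monotone sequence in $u$. The same holds for the backward marks.

Finally, consider $\alpha_{24},\alpha_{46},\alpha_{62}$. Their gadgets are distinct, so two of them are comparable. Write these two as $\alpha_{uv}$ and $\alpha_{vw}$. Of the marks $\alpha_{v-1,w}$ and $\alpha_{v+1,w}$, one is $\preceq\alpha_{vw}$ and the other is $\succeq\alpha_{vw}$. By Lemma 11(a), one of them is comparable with $\alpha_{uv}$. Its label is disjoint from $uv$, which contradicts (K3). □

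## 7 The Lower Bound and Its Consequences

**Theorem 1** *The minimum size of a TU formulation of the spanning tree polytope of $K_n$, with integer right-hand side and integer affine map, is $2^{\Theta(n)}$.*

*Proof* Lemmas 7, 10 and 13 contradict (T3). So (4.1) fails for all large $n$. Lemma 1 increased the size by a factor of at most $n^2$, and the lower bound follows.

For the upper bound, take the acyclic network whose nodes are the vertex sets containing a fixed root. For each such set $X$, each $u\in X$ and each $v\notin X$, add an arc from $X$ to $X+v$ with label $uv$. The label sets of the paths from the root singleton to the full vertex set are exactly the spanning trees. So the unit flows form a TU formulation of size $O(n^22^n)$. □

A face of $\{y:My\le h\}$ is obtained by turning some inequalities into equations. This preserves total unimodularity and at most doubles the size.

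**Corollary 1** *Consider the complete digraph on $n$ nodes with a single source. Every TU formulation of its bibranching polytope, or of the up-hull of that polytope, has size $2^{\Omega(n)}$. The same holds for the polytope of spanning branchings rooted at the source.*

*Proof* In each case, the face on which the sum of the coordinates is minimum is the convex hull of the spanning branchings. Forgetting the arc directions maps this face onto the spanning tree polytope. □

**Corollary 2** *Let $M$ be totally unimodular, let $h$ be an integer vector, and let $\varphi$ be an affine map with integer coefficients. Suppose that for all weights $w\ge0$, the value $\min\{w\cdot\varphi(y):My\le h\}$ is the minimum weight of a spanning tree of $K_n$. Then $M$ has $2^{\Omega(n)}$ rows. The same holds for bibranchings in the digraph of Corollary 1.*

*Proof* The image of the program has the same up-hull as the polytope in question. So the two have the same face of minimum coordinate sum. Apply Theorem 1 or Corollary 1 to this face. □

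In particular, Corollary 2 covers minimum cost flow problems with fixed integer capacities and supplies, and with costs that are integer linear functions of the weights. In this sense Babenko's remark is correct.

**Corollary 3** *If the spanning tree polynomial $\sum_T\prod_{e\in T}w_e$ of $K_n$ is the permanent of a matrix whose entries are variables or non-negative constants, then this matrix has order $2^{\Omega(n)}$.*

*Proof* No terms cancel. As observed in [5], the bipartite perfect matching polytope of the nonzero entries therefore maps onto the spanning tree polytope. The map counts the occurrences of each variable, so this is a TU formulation. □

By contrast, the matrix-tree theorem expresses the same polynomial as a determinant of order $n-1$ with linear entries. Corollary 3 also shows that Temperley's bijection has no weight-preserving extension of subexponential size to complete graphs.

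## 8 Conclusions

We have determined the size of TU formulations of the spanning tree polytope up to the constant in the exponent, and have derived exponential lower bounds for branchings and bibranchings. The constant given by the proof is very small, since it depends on a Ramsey number.

The proof needs $h$ and $\varphi$ to be integer. This is what makes the certificate of a triangle consist of two indivisible units. We do not know whether the bound $2^{\Omega(n)}$ holds for totally unimodular matrices with real right-hand sides and real projections.

It would also be interesting to identify the graph classes whose spanning tree polytopes have TU formulations of polynomial size. Planar graphs form such a class and complete graphs do not. Graphs embedded in the torus are a natural next case.
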